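\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\lfp}{\mathsf{lfp}}

\title{On the Construction of Graded Complete Extensions:\\ Exact Conditions for Classes Closed under Subframeworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Grossi and Modgil's graded argumentation theory, complete extensions are built by iterating the defense function $\omega$ times from an admissible set. The construction is known to be correct on finitary frameworks when the three grades satisfy $m\le\ell\le n$, and it can fail for other grades. The paper determines how far these two assumptions can be relaxed if correctness is to survive the deletion of arguments and attacks. First, for arbitrary grades, the transfinite construction is correct in all subframeworks of a framework if and only if $m\le\ell\le n$ or the framework has no obstruction of an explicit kind. In finite frameworks, obstructions can be detected in polynomial time. Second, $\omega$ iterations reach a fixpoint in all subframeworks and for all grades if and only if the framework is path-finitary, a condition strictly weaker than finitariness. Third, on a class closed under subframeworks and two simple gluing operations, the exact constraint on the grades is $\ell\ge m$ and $n\ge\min(\ell,m+\delta)$, where $\delta$ is the supremum of the minimum in-degrees in the class. Finally, for each fixed triple outside $m\le\ell\le n$, deciding correctness on a single finite framework is coNP-complete, and some framework has no preferred extension.
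\end{abstract}

\section{Introduction}\label{sec:intro}

Abstract argumentation represents a dispute as a directed graph of arguments and attacks, and asks which sets of arguments make up reasonable positions. In Dung's theory \cite{dung} a position is \emph{admissible} if it contains no attack and answers every attack on its members. It is \emph{complete} if it also contains everything it defends. Dung's fundamental lemma links the two notions: an agent who holds an admissible position can keep adding the arguments it defends without ever meeting a conflict, and so arrives at a complete position. If the graph is \emph{finitary}, that is, if each argument has finitely many attackers, $\omega$ rounds suffice.

Grossi and Modgil \cite{gm15,gm} refined these notions by three positive integers, the grades $\ell,m,n$. Each member of a position must have fewer than $\ell$ attackers inside it, and fewer than $m$ unanswered attackers, where an answer consists of $n$ counter-attacks. Their main theorem \cite[Theorem~2]{gm} states that in a finitary framework, if $\ell\ge m$ and $n\ge m$, then $\omega$ rounds of the process above take any graded admissible set to the smallest graded complete extension containing it. Their constructions of the other graded extensions rest on this theorem.

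\paragraph{Context: completing a graded position}
Tan, Zhu and Zhang \cite{tzz} showed that the theorem is false as stated. A small example conveys the difficulty.

\begin{example}\label{ex:three}
Three witnesses give accounts $a,b,c$, each of which attacks the other two. Let $\ell=2$ and $m=n=1$. The position $\{a,b\}$ is admissible, since each member has just one attacker inside it and every attack is answered. This position also defends $c$. But in $\{a,b,c\}$ each account has two attackers. So no complete position contains $\{a,b\}$.
\end{example}

The same authors proved that the construction is correct under the stronger constraint $m\le\ell\le n$, with transfinite iteration when the framework is not finitary. They also showed that the original constraint suffices on well-founded frameworks. To our knowledge these are the best results on frameworks in which all admissible sets can be completed. They suggest that the right constraint depends on the graph, but they do not say how.

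\paragraph{Paper contribution}
We replace both assumptions of the theorem by conditions that are necessary and sufficient for classes of frameworks closed under deleting arguments and attacks. \emph{First}, for every triple of grades we characterize the frameworks, finite or not, in all of whose subframeworks the transfinite construction is correct (Theorem~\ref{thm:obstruction}). \emph{Second}, we characterize the frameworks in all of whose subframeworks $\omega$ rounds reach a fixpoint, for all grades (Theorem~\ref{thm:omega}). This extends the known convergence result already in Dung's ungraded setting. \emph{Third}, for classes that are moreover closed under two gluing operations, we show that the exact constraint on the grades is
\begin{equation}\label{eq:main}
\ell\ge m\quad\text{and}\quad n\ge\min(\ell,\;m+\delta),
\end{equation}
where $\delta$ is the supremum of the minimum in-degrees in the class (Theorem~\ref{thm:classes}). Grossi and Modgil's constraint is the case $\delta=0$, and that of Tan, Zhu and Zhang is the case $\delta=\infty$. Finite planar frameworks without self-attacks, for instance, have $\delta=5$. \emph{Fourth}, we show that for each fixed triple outside $m\le\ell\le n$, correctness on a single finite framework is coNP-complete (Theorem~\ref{thm:conp}). So, unless $\mathrm{P}=\mathrm{NP}$, no efficient exact test exists without a closure assumption. We also show that $m\le\ell\le n$ is exactly the range in which every framework has a preferred extension (Theorem~\ref{thm:preferred}).

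\paragraph{Outline of the paper}
Section~\ref{sec:prelim} fixes the terminology, and the rest of the paper has three parts. \fbox{Part 1} treats the two assumptions separately: the grades in Section~\ref{sec:obstructions} and finitariness in Section~\ref{sec:omega}. \fbox{Part 2} combines the two analyses in Section~\ref{sec:construction} and proves the negative results in Section~\ref{sec:limits}. \fbox{Part 3} compares the results with earlier work (Section~\ref{sec:related}) and lists open questions (Section~\ref{sec:conclusions}).

\section{Preliminaries: Graded Argumentation}\label{sec:prelim}

The results of this section are known or routine. They are proved in the Appendix so that the paper is self-contained.

\subsection{Basic Definitions}

\begin{definition}[Frameworks]
An \emph{argumentation framework} (AF) is a pair $\Delta=\langle\A,\to\rangle$ with $\A\neq\emptyset$ and ${\to}\subseteq\A^2$. The set of \emph{attackers} of $x$ is $\overline{x}=\{y\mid y\to x\}$. The AF is \emph{finitary} if every $\overline{x}$ is finite. A \emph{subframework} of $\Delta$ is an AF $\langle\A',\to'\rangle$ with $\A'\subseteq\A$ and ${\to'}\subseteq{\to}$.
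\end{definition}

Subframeworks need not be induced, and $\Delta$ is a subframework of itself. Self-attacks are allowed unless we exclude them. To \emph{give $x$ a leaf} is to add a new argument that is unattacked and attacks only $x$. Throughout, $\ell,m,n$ are positive integers.

\begin{definition}[Graded semantics \cite{gm}]
A set $X\subseteq\A$ \emph{counters} $y$ if $|\overline{y}\cap X|\ge n$. The \emph{graded defense function} is
\[
D_{mn}(X)=\{x\in\A\mid \text{fewer than $m$ attackers of $x$ are not countered by $X$}\}.
\]
The set $X$ is \emph{$\ell$-conflict-free} if $|\overline{x}\cap X|<\ell$ for all $x\in X$, and \emph{$mn$-self-defended} if $X\subseteq D_{mn}(X)$. It is \emph{$\ell mn$-admissible} if it is both. An \emph{$\ell mn$-complete} extension is an $\ell$-conflict-free fixpoint of $D_{mn}$. The smallest complete extension, if there is one, is \emph{$\ell mn$-grounded}, and the maximal ones are \emph{$\ell mn$-preferred}.
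\end{definition}

We omit the grades, and write $D$ for $D_{mn}$, when they are clear. The function $D$ is monotonic, and subsets of conflict-free sets are conflict-free. Dung's theory is the case $\ell=m=n=1$.

\subsection{Fixpoints from Admissible Sets}

For a self-defended $X$, put $X_0=X$ and $X_{\alpha+1}=D(X_\alpha)$, and take unions at limit ordinals. Thus $X_\omega=\bigcup_{k<\omega}D^k(X)$.

\begin{fact}\label{fact:lfp}
The sets $X_\alpha$ are non-decreasing and eventually constant. Their limit, denoted $\lfp_X$, is the smallest fixpoint of $D$ containing $X$.
\end{fact}

The theorem of Grossi and Modgil therefore makes two claims: that $\lfp_X$ is conflict-free, and that $\lfp_X=X_\omega$. We name the first.

\begin{definition}[Completability]
An AF is \emph{$\ell mn$-completable} if, for every $\ell mn$-admissible $X$, the set $\lfp_X$ is the smallest $\ell mn$-complete extension containing $X$.
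\end{definition}

\begin{lemma}\label{lem:onestep}
For any AF and any grades, the following are equivalent:
\begin{enumerate}
\item[(i)] the AF is completable;
\item[(ii)] every admissible set is contained in a preferred extension;
\item[(iii)] $X\cup\{u\}$ is conflict-free whenever $X$ is admissible and $u\in D(X)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Tan, Zhu and Zhang {\cite[Lemma~3]{tzz}}]\label{lem:tzz}
If $m\le\ell\le n$, then every AF is $\ell mn$-completable.
\end{lemma}

\section{Obstructions to Completability}\label{sec:obstructions}

\subsection{Cores and Obstructions}

In Example~\ref{ex:three} the position $\{a,b\}$ counters its own members. This is possible when $\ell>n$, and it is the source of the failure. An attacker that is both accepted and countered adds to the conflict in a position, yet does not stop its target from being defended. Such attackers depend on one another: each has $n$ attackers in the position, and all but at most $m-1$ of these must again be countered. The next definition records this dependence in terms of the graph alone. The argument $u$ stands for the one whose addition causes the failure.

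\begin{definition}[Cores]\label{def:core}
Let $u\in\A$. A set $C\subseteq\A$ is \emph{$u$-supported} if every $x\in C$ has a set $S_x\subseteq\overline{x}\setminus\{u\}$ with
\[
|S_x|=n\quad\text{and}\quad |S_x\setminus C|<m.
\]
The \emph{core} $K_u$ is the union of all $u$-supported sets.
\end{definition}

A union of $u$-supported sets is $u$-supported, so $K_u$ is the largest such set. It may be empty, and it may contain $u$.

\begin{definition}[Obstructions]
An \emph{$\ell mn$-obstruction} is a triple $(u,v,S)$ with $u,v\in\A$ and $S\subseteq\overline{v}$, such that
\[
|S|=\ell,\qquad u\in S\cup\{v\},\qquad |S\setminus K_u|<m.
\]
\end{definition}

\begin{example}
In Example~\ref{ex:three} the set $\{a,b\}$ is $c$-supported, with $S_a=\{b\}$ and $S_b=\{a\}$. Hence $(c,c,\{a,b\})$ is a $211$-obstruction.
\end{example}

\begin{fact}\label{fact:core}
(i) Every member of $K_u$ has at least $n-m+1$ attackers in $K_u\setminus\{u\}$. (ii) Given a finite AF and the grades, one can decide in polynomial time whether there is an obstruction.
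\end{fact}

\begin{proof}
\fbox{(i)} Take $S_x\cap K_u$. \fbox{(ii)} For given $C$ and $x$, a set $S_x$ as in Definition~\ref{def:core} exists exactly when $\overline{x}\setminus\{u\}$ has at least $n$ members, of which at least $n-m+1$ are in $C$. Start from $C=\A$ and repeatedly remove from $C$ an argument failing this test. No member of $K_u$ is ever removed, and the final set is $u$-supported, so it is $K_u$. For each pair $(u,v)$, an eligible $S$ minimizing $|S\setminus K_u|$ is then found greedily, if there is one: include $u$ if $u\ne v$, which requires $u\to v$, and fill up with attackers of $v$, preferring those in $K_u$.
\end{proof}

\subsection{Characterizing Completability}

\begin{theorem}\label{thm:obstruction}
Let $\Delta$ be any AF and $\ell,m,n$ any positive integers. All subframeworks of $\Delta$ are $\ell mn$-completable if and only if $m\le\ell\le n$ or $\Delta$ has no $\ell mn$-obstruction.
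\end{theorem}

\begin{proof}
\fbox{Right to left} By Lemma~\ref{lem:tzz}, it suffices to find an obstruction in $\Delta$ when some subframework $\Delta'$ is not completable. We work in $\Delta'$. By Lemma~\ref{lem:onestep} there are an admissible $X$ and $u\in D(X)$ such that $Y=X\cup\{u\}$ is not conflict-free. So some $v\in Y$ has a set $S\subseteq Y$ of $\ell$ attackers. As $X$ is conflict-free, $u\notin X$ and $u\in S\cup\{v\}$.

Let $C$ be the set of members of $Y$ countered by $X$. Since $Y\subseteq D(X)$,
\begin{equation}\label{eq:few}
\text{every member of $Y$ has fewer than $m$ attackers in $Y\setminus C$.}
\end{equation}
Each $x\in C$ has a set $S_x\subseteq X$ of $n$ attackers. This set avoids $u$, and $|S_x\setminus C|<m$ by \eqref{eq:few}. All these attacks are present in $\Delta$, so $C$ is $u$-supported in $\Delta$ and lies in the core $K_u$ of $\Delta$. Applying \eqref{eq:few} to $v$ gives $|S\setminus K_u|\le|S\setminus C|<m$. Thus $(u,v,S)$ is an obstruction in $\Delta$.

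\fbox{Left to right} Let $(u,v,S)$ be an obstruction, and suppose $\ell<m$ or $\ell>n$. We find a subframework on $\A$ that is not completable.

\fbox{$\ell<m$} Keep only the attacks from $S$ to $v$. Every argument now has fewer than $m$ attackers, so $\lfp_\emptyset=\A$. This set is not conflict-free, although $\emptyset$ is admissible.

\fbox{$\ell>n$} Choose sets $S_x$ witnessing that $K_u$ is $u$-supported. Keep the attacks from $S$ to $v$ and, for each $x\in K_u\setminus\{v\}$, those from $S_x$ to $x$. Delete all other attacks. In the resulting subframework consider $X=\A\setminus\{u\}$, with $K_u$ still denoting the core of $\Delta$.

The set $X$ counters each $x\in K_u\setminus\{v\}$, because $S_x\subseteq X$. It counters $v$, because $|S\cap X|\ge\ell-1\ge n$. So it counters all of $K_u$. Every argument has kept fewer than $m$ attackers outside $K_u$, whence $D(X)=\A$.

Next, $X$ is conflict-free. An argument other than $v$ has at most $n<\ell$ attackers. If $v\in X$ then $u\ne v$, so $u\in S$ and $v$ has exactly $\ell-1$ attackers in $X$.

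Hence $X$ is admissible and $\lfp_X=\A$. But $\A$ contains $S\cup\{v\}$ and is not conflict-free.
\end{proof}

Consequently, for grades outside $m\le\ell\le n$, the obstruction-free AFs form the largest class closed under subframeworks on which the transfinite construction is correct.

\section{Convergence in $\omega$ Steps}\label{sec:omega}

\subsection{Path-Finitary Frameworks}

A \emph{$k$-path} is a sequence $x_1\to\dots\to x_k$ of $k\ge1$ distinct arguments. It \emph{leads to} $v$ if $x_k\to v$.

\begin{definition}[Path-finitariness]\label{def:pf}
An AF is \emph{path-finitary} if for every argument $v$ there are an integer $k\ge1$ and a finite set $F\subseteq\A$ such that every $k$-path leading to $v$ meets $F$.
\end{definition}

The property passes to subframeworks. Finitariness is the special case in which $k=1$ works for every $v$.

\begin{example}
An AF whose paths have bounded length is path-finitary, with $F=\emptyset$, however many attackers its arguments have. For another example, take a finitary AF with at least one attack. Replace each attack $x\to y$ by infinitely many routes $x\to z\to y$, each through its own new argument $z$. The result is not finitary. It is path-finitary: each new argument has one attacker, and every $2$-path leading to an old argument contains one of its finitely many old attackers.
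\end{example}

\subsection{Characterizing Convergence}

In a path-finitary AF the function $D$ need not be continuous, so the usual proof of convergence does not apply. We instead trace a late acceptance back through the graph. Since an argument can be both accepted and countered, the trace may visit it twice.

\begin{lemma}\label{lem:converge}
If $\Delta$ is path-finitary, then $\lfp_X=X_\omega$ for all $m,n$ and all $mn$-self-defended $X$.
\end{lemma}

\begin{proof}
Suppose not. By Fact~\ref{fact:lfp} there is $v\in D(X_\omega)\setminus X_\omega$. Let $e(x)$ be the least $i<\omega$ with $x\in X_i$, and $c(x)$ the least $i<\omega$ such that $X_i$ counters $x$. Each is undefined if there is no such $i$. As $n$ is finite, $c(x)$ is defined whenever $X_\omega$ counters $x$. We make three observations.
\begin{enumerate}
\item[(a)] The values of $c$ on $\overline{v}$ are unbounded. Otherwise some $X_i$ with $i<\omega$ would counter the same attackers of $v$ as $X_\omega$, giving $v\in X_{i+1}$.
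\item[(b)] If $c(y)=i\ge1$, then $y$ has an attacker $x$ with $e(x)=i$. Indeed, $y$ has more attackers in $X_i$ than in $X_{i-1}$.
\item[(c)] If $e(x)=i\ge2$, then $x$ has an attacker $y$ with $c(y)=i-1$. Indeed, $x\in D(X_{i-1})\setminus D(X_{i-2})$.
\end{enumerate}

Take $k$ and $F$ for $v$ as in Definition~\ref{def:pf}. Let $t\ge1$ exceed all values that $e$ and $c$ take on $F$. By (a) there are $j\ge t+2^k$ and $y_j\in\overline{v}$ with $c(y_j)=j$. Using (b) and (c) alternately, we obtain a walk
\[
y_t\to x_{t+1}\to y_{t+1}\to\dots\to x_j\to y_j,\qquad e(x_i)=i,\quad c(y_i)=i.
\]
By the choice of $t$ it avoids $F$.

Let $W$ be the subframework formed by the arguments and attacks of this walk. The $x_i$ are pairwise distinct, and so are the $y_i$. Hence each argument occurs at most twice in the walk, and has at most two attackers in $W$. So at most $1+2+\dots+2^{k-1}<2^k$ arguments reach $y_j$ in $W$ by fewer than $k$ attacks. But $W$ has more than $2^k$ arguments, and all of them reach $y_j$. For one of them, then, a shortest path to $y_j$ in $W$ has more than $k$ arguments. Its last $k$ arguments form a $k$-path that leads to $v$ and avoids $F$, a contradiction.
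\end{proof}

\begin{lemma}\label{lem:diverge}
If $\Delta$ is not path-finitary, it has a subframework $\Sigma$ with the following property. For all $m,n$, one can give each argument of $\Sigma$ finitely many leaves, none if $m=n=1$, so that $\bigcup_{k<\omega}D_{mn}^k(\emptyset)$ is not a fixpoint of $D_{mn}$ in the resulting AF.
\end{lemma}

\begin{proof}
Let $v$ violate Definition~\ref{def:pf}. For $k=1,2,\dots$ in turn, choose a $2k$-path
\[
a^k_1\to b^k_1\to a^k_2\to b^k_2\to\dots\to a^k_k\to b^k_k
\]
that leads to $v$ and avoids both $v$ and the paths already chosen. Let $\Sigma$ consist of $v$, these paths and the attacks $b^k_k\to v$. Give $m-1$ leaves to $v$ and to each $a^k_i$, and $n-1$ leaves to each $b^k_i$.

Put $X_s=D^s(\emptyset)$. The leaves are in $X_1$ and are never countered. Therefore $X_s$ counters $b^k_i$ exactly when $a^k_i\in X_s$. Moreover $a^k_1\in X_1$, and $a^k_{i+1}\in X_{s+1}$ exactly when $X_s$ counters $b^k_i$. By induction on $i$, the set $X_s$ counters $b^k_i$ exactly when $s\ge i$. Finally, $v\in D(Y)$ exactly when $Y$ counters every $b^k_k$. This holds for $Y=X_\omega$ and for no $Y=X_s$ with $s<\omega$. So $v\in D(X_\omega)\setminus X_\omega$.
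\end{proof}

\begin{theorem}\label{thm:omega}
For any AF $\Delta$ the following are equivalent:
\begin{enumerate}
\item[(i)] $\Delta$ is path-finitary;
\item[(ii)] in every subframework of $\Delta$, $\lfp_X=\bigcup_{k<\omega}D_{mn}^k(X)$ for all $m,n$ and all $mn$-self-defended $X$;
\item[(iii)] in every subframework of $\Delta$, Dung's grounded extension is $\bigcup_{k<\omega}D_{11}^k(\emptyset)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:converge}, applied to each subframework, shows that (i) implies (ii). Claim (iii) is the case $m=n=1$, $X=\emptyset$ of (ii). Lemma~\ref{lem:diverge} with $m=n=1$ shows that (iii) implies (i).
\end{proof}

\section{Constructing Graded Complete Extensions}\label{sec:construction}

\subsection{The Construction Theorem}

Theorems~\ref{thm:obstruction} and~\ref{thm:omega} together give the construction theorem under weaker assumptions.

\begin{corollary}\label{cor:main}
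Let $\Delta$ be path-finitary, and suppose that $m\le\ell\le n$ or that $\Delta$ has no $\ell mn$-obstruction. Then, for every $\ell mn$-admissible $X$, the set $\bigcup_{k<\omega}D_{mn}^k(X)$ is the smallest $\ell mn$-complete extension containing $X$. For $X=\emptyset$ it is the $\ell mn$-grounded extension.
\end{corollary}

For many familiar classes, the absence of obstructions reduces to one inequality.

\begin{definition}[Addable classes]
A non-empty class $\C$ of AFs, closed under isomorphism, is \emph{addable} if it is closed under:
\begin{enumerate}
\item[(A1)] taking subframeworks;
\item[(A2)] forming the disjoint union of two members and adding one attack from the first to the second;
\item[(A3)] giving each argument of a member a finite number (possibly zero) of leaves.
\end{enumerate}
We write $\delta(\C)\in\{0,1,\dots,\infty\}$ for the supremum of the integers $d$ such that, in some member of $\C$, every argument has at least $d$ attackers.
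\end{definition}

\begin{theorem}\label{thm:classes}
Let $\C$ be addable, let $\delta=\delta(\C)$, and let $\ell,m,n$ be positive integers.
\begin{enumerate}
\item[(i)] All members of $\C$ are $\ell mn$-completable if and only if $\ell\ge m$ and $n\ge\min(\ell,m+\delta)$.
\item[(ii)] The set $\bigcup_{k<\omega}D_{mn}^k(X)$ is the smallest $\ell mn$-complete extension containing $X$, for all $\Delta\in\C$ and all $\ell mn$-admissible $X$ in $\Delta$, if and only if these inequalities hold and all members of $\C$ are path-finitary.
\end{enumerate}
\end{theorem}

\begin{proof}
\fbox{(i), right to left} If $n\ge\ell$, apply Lemma~\ref{lem:tzz}. Otherwise $n\ge m+\delta$, so $\delta$ is finite. By Fact~\ref{fact:core}(i) and (A1), a non-empty core in a member of $\C$ would induce a member of $\C$ whose arguments all have at least $\delta+1$ attackers. So all cores are empty. As $\ell\ge m$, there is no obstruction, and Theorem~\ref{thm:obstruction} applies.

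\fbox{(i), left to right} If the inequalities fail, then so does $m\le\ell\le n$. By Theorem~\ref{thm:obstruction} and (A1), it suffices to find an obstruction in some member of $\C$. By (A1), $\C$ contains the AF with one argument $v$ and no attack. If $\ell<m$, give $v$ exactly $\ell$ leaves; then $(v,v,\overline{v})$ is an obstruction.

The remaining case is $n<\ell$ and $n<m+\delta$. Put $r=\max(0,n-m+1)$, so that $r\le\delta$ and $0\le n-r<m$. Choose $\Gamma\in\C$ in which every argument has at least $r$ attackers, and give each of its arguments $n-r$ leaves. Take $\ell$ disjoint copies of the result, and let one argument of $\Gamma$ in each copy attack a new argument $v$. This AF is in $\C$, by (A3) and $\ell$ uses of (A2). The copies of the arguments of $\Gamma$ form a $v$-supported set: for $S_x$ take $r$ attackers of $x$ in its copy of $\Gamma$, together with its $n-r$ leaves. So $\overline{v}\subseteq K_v$, and $(v,v,\overline{v})$ is an obstruction.

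\fbox{(ii)} The conditions are sufficient by (i) and Lemma~\ref{lem:converge}. Conversely, if $X_\omega$ is always complete then it always equals $\lfp_X$, so the inequalities hold by (i). If some member were not path-finitary, then Lemma~\ref{lem:diverge}, (A1) and (A3) would give a member of $\C$ in which $\bigcup_{k<\omega}D^k(\emptyset)$ is not even a fixpoint.
\end{proof}

\subsection{Some Examples}

Table~\ref{tab:classes} evaluates \eqref{eq:main} on several classes. An AF is \emph{well-founded} if it has no infinite sequence $\dots\to x_2\to x_1$. Forests, treewidth and planarity refer to the underlying simple undirected graph, so mutual attacks are allowed. Each listed class is addable, since its defining property is preserved by deletion, by joining two disjoint graphs with one edge, and by attaching finitely many leaves to each argument.

\begin{table}[ht]
\centering
\begin{tabular}{lcl}
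\toprule
Class & $\delta$ & All members completable iff $\ell\ge m$ and\\
\midrule
well-founded AFs & $0$ & $n\ge m$\\
forests$^*$ & $1$ & $n\ge\min(\ell,m+1)$\\
treewidth at most $k$, for $k\ge1$\,$^*$ & $k$ & $n\ge\min(\ell,m+k)$\\
planar AFs$^*$ & $5$ & $n\ge\min(\ell,m+5)$\\
finite, finitary, or all AFs & $\infty$ & $n\ge\ell$\\
\bottomrule
\end{tabular}
\caption{Exact constraints on the grades. Classes marked $^*$ consist of finite AFs without self-attacks.}
\label{tab:classes}
\end{table}

The values of $\delta$ come from standard facts. A well-founded AF has an unattacked argument. A finite forest, graph of treewidth at most $k$, or planar graph has a vertex of degree at most $1$, $k$, or $5$, respectively. With all attacks mutual, these bounds are attained by a single edge, the complete graph on $k+1$ vertices, and the icosahedron. Complete graphs also give the last row.

Theorem~\ref{thm:obstruction} applies equally to classes that are not addable. In the next one, cores can be non-empty without producing an obstruction.

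\begin{corollary}
Let $d\ge1$. All finite AFs in which each argument attacks at most $d$ arguments are $\ell mn$-completable if and only if $\ell\ge m$ and $n\ge\min(\ell,m+d-1)$.
\end{corollary}

\begin{proof}
\fbox{Right to left} By Lemma~\ref{lem:tzz} we may assume $\ell>n$ and $r:=n-m+1\ge d$. By Fact~\ref{fact:core}(i), each member of $K_u$ has at least $r$ attackers in $K_u$. At most $r|K_u|$ attacks start in $K_u$, so these attacks account for all of them. Hence no argument has more than $r$ attackers in $K_u$. Any set $S$ of $\ell$ attackers of one argument thus has $|S\setminus K_u|\ge\ell-r\ge m$, and there is no obstruction.

\fbox{Left to right} Suppose the inequalities fail, and use the AFs from the proof of Theorem~\ref{thm:classes}(i). The one for $\ell<m$ is in the class. Otherwise $n<\ell$ and $r=\max(0,n-m+1)\le d-1$. Let $\Gamma$ consist of $r+1$ arguments, each attacking all the others. In the resulting AF each argument attacks at most $r+1\le d$ arguments. In both cases Theorem~\ref{thm:obstruction} gives a subframework, still in the class, that is not completable.
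\end{proof}

\section{On the Constraint $m\le\ell\le n$}\label{sec:limits}

\subsection{Keeping Arguments Undecided}

Both results of this section need arguments that no admissible set accepts or counters. In Dung's theory a self-attacking argument with no other attacker does this job, but graded semantics may accept such an argument. We use instead a theorem of Erd\H{o}s \cite{erdos}: for every $k$ there is a finite tournament in which every set of at most $k$ vertices has a common attacker. (A tournament has no self-attacks and exactly one attack between any two distinct vertices.)

Fix such a tournament $T$ for $k=2\ell+m-1$. An AF is \emph{built on $T$} if it contains $T$ and has no further attacks on members of $T$. An argument is \emph{blocked} if every member of $T$ attacks it.

\begin{lemma}\label{lem:blocked}
Let $X$ be $\ell mn$-admissible in an AF built on $T$. Then $D(X)$, and hence $X$, contains no member of $T$ and no blocked argument.
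\end{lemma}

\begin{proof}
Let $q=|X\cap T|$. Counting the attacks inside $X\cap T$ gives $q(q-1)/2\le(\ell-1)q$, so $q\le2\ell-1$. Given $t\in T$, we can therefore choose $w_1,\dots,w_m\in T$ in turn so that $w_i$ attacks every member of $(X\cap T)\cup\{t,w_1,\dots,w_{i-1}\}$. These are $m$ distinct attackers of $t$. As $T$ is a tournament, none of them has an attacker in $X$. Thus $t\notin D(X)$. It follows that $X\cap T=\emptyset$, so $X$ counters no member of $T$. Since $|T|\ge m$, no blocked argument is in $D(X)$.
\end{proof}

\subsection{Completability of a Single Framework}

By Theorem~\ref{thm:obstruction} and Fact~\ref{fact:core}, one can test in polynomial time whether all subframeworks of a finite AF are completable. Testing the AF alone is hard whenever it is not trivial.

\begin{theorem}\label{thm:conp}
Fix grades that do not satisfy $m\le\ell\le n$. Deciding whether a finite AF is $\ell mn$-completable is coNP-complete.
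\end{theorem}

\begin{proof}
Membership in coNP follows from Lemma~\ref{lem:onestep}(iii). For hardness, let $\varphi$ be a formula in conjunctive normal form and put $s=\max(\ell,n)$. Build an AF on $T$ with the following further arguments and attacks, and no others.
\begin{itemize}
\item A set $Z$ of $\ell+1$ arguments, each attacking the other $\ell$.
\item For each literal $\lambda$ over the variables of $\varphi$, a set $B_\lambda$ of $s$ arguments. Each attacks all of $B_{\neg\lambda}$, where $\neg\lambda$ is the complementary literal.
\item For each $\lambda$ and each $n$-element set $Q\subseteq B_\lambda$, $m$ blocked \emph{guards}. Each is attacked by all of $Q$ and attacks all of $B_\lambda$.
\item For each clause, $m$ blocked \emph{clause arguments}. Each is attacked by all of $B_\lambda$ for every $\lambda$ in the clause, and attacks all of $Z$.
\end{itemize}
As the grades are fixed, this takes polynomial time. We show that the AF is completable exactly when $\varphi$ is unsatisfiable.

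\fbox{$\varphi$ unsatisfiable} Let $X$ be admissible. By Lemma~\ref{lem:blocked}, $X\subseteq D(X)\subseteq Z\cup\bigcup_\lambda B_\lambda$. Let $L=\{\lambda\mid B_\lambda\subseteq X\}$. If $\lambda\notin L$, some $n$-element $Q\subseteq B_\lambda$ is not contained in $X$. Its $m$ guards are not countered by $X$, so $B_\lambda$ is disjoint from $D(X)$, and hence from $X$.

Since $s\ge\ell$ and $X$ is conflict-free, $L$ contains no complementary pair. As $\varphi$ is unsatisfiable, some clause has no literal in $L$. Its $m$ clause arguments have no attacker in $X$, so $Z\cap D(X)=\emptyset$. Thus $D(X)\subseteq\bigcup_{\lambda\in L}B_\lambda\subseteq X$. Every admissible set is therefore already complete.

\fbox{$\varphi$ satisfiable} Fix a satisfying assignment, and let $Y$ be the union of the sets $B_\lambda$ with $\lambda$ true. There are no attacks inside $Y$, or between $Y$ and $Z$. As $s\ge n$, the set $Y$ counters every attacker of its members and every clause argument.

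If $\ell<m$, take $X=Y$. It is admissible. Each member of $Z$ has at most $\ell<m$ uncountered attackers, so $Z\subseteq D(X)$.

If $\ell>n$, take $X=Y\cup(Z\setminus\{z\})$ for some $z\in Z$. Each member of $Z\setminus\{z\}$ has $\ell-1\ge n$ attackers in $X$, and $z$ has $\ell$. So $X$ is conflict-free and counters all of $Z$. Hence $Y\cup Z\subseteq D(X)$, and $X$ is admissible.

In either case $\lfp_X$ contains $Z$, which is not conflict-free.
\end{proof}

\subsection{Existence of Graded Preferred Extensions}

For $\ell>n\ge m$, one argument with infinitely many attackers is enough to leave a framework with a grounded extension but no preferred one.

\begin{theorem}\label{thm:preferred}
Every AF has an $\ell mn$-preferred extension if and only if $m\le\ell\le n$. If $\ell>n\ge m$, there is a countable AF, in which just one argument has infinitely many attackers, whose $\ell mn$-complete extensions form a chain $E_0\subsetneq E_1\subsetneq\cdots$ of order type $\omega$.
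\end{theorem}

\begin{proof}
\fbox{$m\le\ell\le n$} Apply Lemmas~\ref{lem:tzz} and~\ref{lem:onestep} to the admissible set $\emptyset$.

\fbox{$\ell<m$ or $n<m$} If $\ell<m$, take one argument with $\ell$ leaves. If $n<m$, take one argument with $\ell$ attackers, each of which is attacked only by $n$ leaves. In both AFs $D(D(\emptyset))=\A$. So the only fixpoint is $\A$, which is not conflict-free, and there is no complete extension.

\fbox{$\ell>n\ge m$} Build an AF on $T$ as follows. For each $i<\omega$, add a set $B_i$ of $n$ arguments, each attacking all of $B_i$, itself included. Add also a set $R_i$ of $m$ blocked arguments, each attacked by all of $B_i$ and attacking all of $B_{i+1}$. Finally, add an argument $v$ attacked by all of $\bigcup_iB_i$.

Let $X$ be admissible. By Lemma~\ref{lem:blocked}, $X\subseteq D(X)\subseteq\{v\}\cup\bigcup_iB_i$. So $X$ counters all of $B_i\cup R_i$ if $B_i\subseteq X$, and none of it otherwise. Since $n\ge m$, we obtain:
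\begin{enumerate}
\item[(a)] $B_i\subseteq D(X)$ if $X$ contains $B_i$ and, for $i>0$, also $B_{i-1}$; otherwise $B_i\cap D(X)=\emptyset$;
\item[(b)] $v\in D(X)$ if and only if $X$ contains every $B_i$.
\end{enumerate}
By (b), a complete extension containing every $B_i$ would contain $v$, and so would not be conflict-free. By (a) and (b), every complete extension is then one of the sets $E_k=\bigcup_{i<k}B_i$, for $k<\omega$. Conversely, each member of $E_k$ has $n<\ell$ attackers in $E_k$, and $E_k$ counters all attackers of its members. So $E_k$ is admissible, and it is complete by (a) and (b). No $E_k$ is maximal.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Graded Fundamental Lemmas}

Condition (iii) of Lemma~\ref{lem:onestep} is the graded form of Dung's fundamental lemma \cite[Lemma~10]{dung}, and the passage from it to preferred extensions follows Dung's argument. The graded semantics and their fixpoint construction are due to Grossi and Modgil. Their fundamental lemma \cite[Lemma~3]{gm} covers finitary AFs with $\ell=m\le n$.

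The closest work is that of Tan, Zhu and Zhang \cite{tzz}. They found the error in \cite[Theorem~2]{gm}, proved Lemma~\ref{lem:tzz}, and used it to obtain existence and structure results for many graded semantics. They also treat well-founded AFs, and admissible sets that lie below the iteration from $\emptyset$. The sufficiency claims in the first and last rows of Table~\ref{tab:classes}, and the existence part of Theorem~\ref{thm:preferred}, should therefore be credited to them. To our knowledge, the criterion of Theorem~\ref{thm:obstruction}, the constraint \eqref{eq:main} for $0<\delta<\infty$, Theorem~\ref{thm:conp} and the infinite example of Theorem~\ref{thm:preferred} are new.

\subsection{Infinite Frameworks and Graph-Theoretic Tools}

Convergence at $\omega$ for finitary AFs follows from the continuity of the defense function \cite[Lemma~28]{dung}, which Grossi and Modgil extended to all grades. Andrews and San Mauro \cite{asm} show that the lengths of the iteration for Dung's grounded extension in countable AFs are exactly the countable ordinals. The framework $\Sigma$ of Lemma~\ref{lem:diverge} is essentially an instance of their construction from trees \cite[Example~18]{asm}. What Theorem~\ref{thm:omega} adds is that a copy of $\Sigma$ is present whenever the iteration runs past $\omega$, for any grades and any self-defended starting set.

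Our cores adapt Seidman's cores of undirected graphs \cite{seidman}, and Fact~\ref{fact:core} uses the usual peeling procedure. Addability adapts a notion of McDiarmid, Steger and Welsh \cite{msw}. The literals and clauses in Theorem~\ref{thm:conp} are arranged as in the standard reduction for argumentation, which goes back to Dimopoulos and Torres \cite{dt}. The tournament and the guards make that arrangement work for arbitrary grades.

\section{Conclusions and Future Work}\label{sec:conclusions}

\paragraph{Summary}
The construction of graded complete extensions can fail in two ways: the limit may contain too much conflict, or it may not be reached in $\omega$ steps. On classes closed under subframeworks we have characterized the first failure for each triple of grades, and the second for all grades taken together. On addable classes this settles the construction for each triple: it is correct exactly when \eqref{eq:main} holds and all members are path-finitary. For a single finite framework and fixed grades, correctness is automatic if $m\le\ell\le n$ and coNP-complete otherwise.

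\paragraph{Future work}
Two questions remain open. For a fixed pair $(m,n)\ne(1,1)$ and a class that is closed under subframeworks but not under adding leaves, we have shown path-finitariness only to be sufficient for convergence at $\omega$. An exact condition would have to depend on $m$ and $n$. Also, our necessity proofs delete attacks, so classes closed only under deleting arguments may need a different notion of obstruction.

\appendix
\section*{Appendix. Proofs of Section~\ref{sec:prelim}}

\begin{proof}[Proof of Fact~\ref{fact:lfp}]
We have $X_\alpha\subseteq D(X_\alpha)$ by transfinite induction. The successor step is monotonicity. At a limit $\alpha$, we have $X_\beta\subseteq D(X_\beta)\subseteq D(X_\alpha)$ for all $\beta<\alpha$. So the sequence is non-decreasing and, as $\A$ is a set, it stabilizes at a fixpoint. By another induction, a fixpoint containing $X$ contains every $X_\alpha$.
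\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:onestep}]
\fbox{(i) $\Rightarrow$ (iii)} The set $X\cup\{u\}$ lies in the conflict-free set $\lfp_X$.

\fbox{(iii) $\Rightarrow$ (ii)} The union of a chain of admissible sets is self-defended by monotonicity. It is conflict-free because a violation involves at most $\ell+1$ arguments. By Zorn's lemma, every admissible set lies in a maximal admissible set $E$. If $u\in D(E)$, then $E\cup\{u\}$ is self-defended, and it is conflict-free by (iii), so $u\in E$. Thus $E$ is complete. It is preferred because all complete extensions are admissible.

\fbox{(ii) $\Rightarrow$ (i)} By Fact~\ref{fact:lfp}, every complete extension containing $X$ contains $\lfp_X$. By (ii) there is such an extension. So $\lfp_X$ is conflict-free, and it is the smallest complete extension containing $X$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tzz}]
Let $X$ be admissible. As $\ell\le n$, it counters none of its own members. Every member of $D(X)$ therefore has fewer than $m\le n$ attackers in $X$, so $X$ counters no member of $D(X)$. Every member of $D(X)$ then has fewer than $m\le\ell$ attackers in $D(X)$. So $D(X)$ is conflict-free, and Lemma~\ref{lem:onestep}(iii) holds.
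\end{proof}

\end{document}
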